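# Facets with Several Residuals for the Constant Capacity Plant Location Problem, and When One Residual Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung and Magnanti showed that the residual capacity inequalities, each built on one group of customers, give facets of the plant location polytope with constant capacity and divisible demand. We extend their theorem to several groups.

The first part of the paper attaches a valid inequality to every nonnegative coefficient matrix, for any number of groups whose residual demands total less than the capacity of a plant. When each group needs more than one plant, and the matrix has distinct nonzero rows and enough columns of a specified kind, the inequality is a facet if and only if a rank condition holds. Every nonnegative integer matrix occurs inside such a facet for some instance. We also give facets for two groups whose residuals total more than the capacity.

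The second part shows that these inequalities complete the description of the polytope for two customers and any number of plants. For problems with at least two spare plants, we also determine exactly the demands for which the original constraints and the residual capacity inequalities already give a complete description.

## 1 Introduction

In the capacitated plant location problem, one chooses which plants to open and how much each open plant ships to each customer. Cutting plane methods for the problem depend on knowing facets of the convex hull $\mathcal P$ of its solutions. We study the model in which all plants have the same capacity.

Leung and Magnanti [1986] obtained facets of $\mathcal P$ from the *residual* of a group of customers, which is the demand left after as many plants as possible have been filled. Their theorem raises two questions. Which facets arise when the residuals of several groups interact? And when is one residual at a time enough?

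Our main result on the first question is Theorem 4. For groups whose residuals total less than the capacity, it characterizes the facets in a family with arbitrary nonnegative coefficients, under size conditions on the groups and on the number of plants. The residual capacity facets are the one-group case. On the second question, Theorem 10 gives an exact answer whenever there are at least two more plants than the total demand requires.

Section Two reviews earlier work, and Section Three states the model and two lemmas.

Section Four introduces the new inequalities and proves the facet theorems.

Section Five gives the complete descriptions. The longest proof, that for two customers, is in Appendix A.

Section Six lists some open questions.

## 2 Literature Review

### 2.1 Facets for capacitated plant location

The closest successor to Leung and Magnanti [1986] is the paper of Aardal, Pochet and Wolsey [1995]. They allow unequal capacities, characterize the facet defining effective capacity inequalities, and study the larger class of submodular inequalities. In both classes every shipment has coefficient 0 or 1.

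Several residuals appear together in the lot-sizing inequalities of Pochet and Wolsey [1993] and in the mixing inequalities of Günlük and Pochet [2001], who apply mixing to facility location. Some special cases of our inequalities are mixing inequalities, and we identify them where they occur. Burchett and Richard [2015] generalize flow cover inequalities to several commodities.

A separate line of work uses valid inequalities to design approximation algorithms; see Li [2014], An, Singh and Svensson [2017], and Dai and Li [2026]. The nontrivial part of Li's rectangle constraints is the residual capacity inequality.

### 2.2 Complete descriptions and related techniques

Padberg, Van Roy and Wolsey [1985] described $\mathcal P$ for one customer. Magnanti, Mirchandani and Vachani [1993] described the related network loading polyhedra for one arc and for three nodes. We know of no earlier description of $\mathcal P$ in its original variables for two customers, and of no characterization like Theorem 10.

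Several of our tools are borrowed. Splitting a solution according to the fractional parts of the data is akin to the discretization of Conforti, Di Summa, Eisenbrand and Wolsey [2009]. Our rank condition is an analogue of extremality in the metric cone (Avis [1980]). Appendix A treats inequalities as functions, in the manner of Gomory and Johnson [1972]; Dey and Wolsey [2010] lift two-row mixing inequalities in that setting. The two-node matching gadget and the alternating colouring argument are standard.

## 3 The Capacitated Plant Location Problem

### 3.1 Terminology

Let $\mathcal M$ be a set of $M$ customers and $\mathcal N$ a set of $N$ plants. We measure demand in units of the common capacity $K$. Thus each plant has capacity 1, and the demands $d_i$ are positive real numbers. Let $v_{ij}$ be the amount that plant $j$ ships to customer $i$. The polytope $\mathcal P$ is the convex hull of the points with integer $y$ that satisfy

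$$\sum_{j}v_{ij}\le d_i\qquad \forall i\in\mathcal M,\tag{1}$$

$$\sum_{i}v_{ij}\le y_j\qquad \forall j\in\mathcal N,\tag{2}$$

$$v_{ij}\ge 0,\quad y_j\le 1\qquad \forall i\in\mathcal M,\ j\in\mathcal N.\tag{3}$$

It is full dimensional. The substitution $v_{ij}=d_ix_{ij}$ gives the polytope of Leung and Magnanti.

We write $d(I)$, $y(J)$ and $v(I,J)$ for sums over index sets. If $d(I)=q+r$ with $q$ an integer and $0<r<1$, the *residual capacity inequality* for $I$ and $J\subseteq\mathcal N$ is

$$v(I,J)-r\,y(J)\le(1-r)q.\tag{RC}$$

The theorem of Leung and Magnanti says that (RC) is a facet when $|J|\ge q+1$. It requires the proviso $q\ge1$: for $q=0$, (RC) is a sum of the constraints $v_{ij}\le d_iy_j$.

### 3.2 The balanced form

For demands with an integer total, a *balanced point* is one that satisfies (3) and satisfies (1) and (2) with equality. It is a *balanced solution* if $y$ is also integer.

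Every point satisfying (1)–(3) has a balanced *completion*, built as follows.

1. Add a customer 0, who receives the idle capacity $y_j-\sum_iv_{ij}$ of each plant.
2. Add $n$ open artificial plants. Each supplies the fraction $1/n$ of every unmet demand and gives the rest of its capacity to customer 0.
3. Add one more artificial plant, which supplies $\lceil y(\mathcal N)\rceil-y(\mathcal N)$ to customer 0.

We take $n$ as large as needed. Note that $d_0+d(\mathcal M)$ is an integer. A feasible solution completes to a balanced solution. Conversely, if the completion is a convex combination of balanced solutions, then deleting the additions shows that the original point lies in $\mathcal P$.

**Lemma 1** *Suppose a point satisfies (1)–(3) and all inequalities (RC). In its completion, let $I$ be a set of customers whose demand has fractional part $r>0$, and let $J$ be a set of plants. Then, with bars denoting complements,*

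$$\frac{v(I,\bar J)}{r}+\frac{v(\bar I,J)}{1-r}\ge1.\tag{4}$$

**Proof.** Complementing both $I$ and $J$ leaves (4) unchanged, so assume $0\notin I$. For large $n$, the lefthand side is smallest when $J$ contains no artificial plant. Substituting $v(I,\bar J)=d(I)-v(I,J)$ and $v(\bar I,J)=y(J)-v(I,J)$ then turns (4) into (RC). ∎

For a fixed set of open plants, the balanced solutions form a transportation polytope. We call its extreme points *basic*. Let $e_k$ denote a unit vector.

**Lemma 2** *Let the customers be $0,\dots,p$, and let $d=\sum_{k=0}^p\lambda_kd^k$, where the $\lambda_k$ are positive and sum to 1. Suppose that, for an integer vector $g$, either $d^k=g+e_k$ for all $k$ or $d^k=g-e_k$ for all $k$. Then the support of a basic solution $v$ is a tree spanning the customers and the open plants. Moreover $v=\sum_k\lambda_kv^k$, where $v^k$ is a 0–1 balanced solution for the demands $d^k$, with the same open plants, supported in that tree.*

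**Proof.** The support is a forest, and each of its components has integer demand. No nonempty proper set of customers has integer demand, so the forest is a tree.

The flow on a tree edge is $\pm(d(S)-m)$, where $S$ is the set of customers and $m$ the number of plants on one side of the edge. Define $v^k$ by substituting $d^k$ for $d$ in this formula. Since $d^k(S)$ is the floor or the ceiling of $d(S)$, each $v^k_{ij}$ is the floor or the ceiling of $v_{ij}$. The identity $v=\sum_k\lambda_kv^k$ follows by linearity. ∎

## 4 A Family of Facets with Several Residuals

Let $I_1,\dots,I_p$ be disjoint sets of customers, called *groups*, with $d(I_i)=q_i+r_i$, $q_i$ integer and $0<r_i<1$. Put $V_{ij}=v(I_i,\{j\})$. In Sections 4.1–4.3 we assume that

$$r_0:=1-(r_1+\dots+r_p)>0.$$

Let $A=(a_{ij})$ be a nonnegative $p\times N$ matrix. Border it with a zero row, indexed $0$, and a zero column, indexed $*$. These represent idle capacity and unmet demand. For $k,i\in\{0,\dots,p\}$, define

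$$\ell_{ki}=\max_{j\in\mathcal N\cup\{*\}}(a_{ij}-a_{kj}),$$

and let $T_{ki}$ be the set of columns attaining the maximum. Then $\ell_{ki}\ge0$ and $\ell_{kk}=\ell_{k0}=0$. The *multiple residual inequality* is

$$\sum_{i=1}^p\sum_{j\in\mathcal N}a_{ij}\,(V_{ij}-r_iy_j)\ \le\ \sum_{i=1}^p q_i\sum_{k=0}^p r_k\ell_{ki}.\tag{MR}$$

When $p=1$ and $A$ is the incidence vector of a nonempty set $J$, this is (RC).

### 4.1 Why the inequalities are valid

**Proposition 3** *(MR) is valid for $\mathcal P$.*

**Proof.** Given a feasible solution, discard the customers outside the groups, merge each group into one customer, and form the completion. Give the artificial plants zero columns in $A$. By linearity we may assume that the resulting solution $V$ is basic.

Lemma 2 applies with $\lambda_k=r_k$ and $g_i=q_i$ for $i\ge1$. For each $k$ it gives a solution $V^k$ with

$$\sum_{i,j}a_{ij}V^k_{ij}-\sum_ja_{kj}y_j=\sum_{i,j}(a_{ij}-a_{kj})V^k_{ij}\le\sum_{i=0}^p\ell_{ki}d^k_i=\sum_{i=1}^p\ell_{ki}q_i .$$

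Multiplying by $r_k$ and summing over $k$ gives (MR). ∎

### 4.2 When are they facets?

Call a plant a *home* of group $i$ if it belongs to $T_{ki}$ for every $k$. Let $H_i$ be the set of these plants.

Call a real matrix $A'$, bordered in the same way, *compatible* with $A$ if, for every pair $(k,i)$, the difference $a'_{ij}-a'_{kj}$ takes a single value $\ell'_{ki}$ on $T_{ki}$. The compatible matrices form a linear space containing $A$. We say that $A$ is *rigid* if this space consists of the multiples of $A$. Rigidity is a rank condition on $A$ alone and does not involve the demands.

**Theorem 4** *Suppose that $r_0>0$, that the rows $0,\dots,p$ of $A$ are distinct, and that $q_i\ge1$ and $|H_i|\ge q_i+1$ for $i=1,\dots,p$. Then (MR) is a facet of $\mathcal P$ if and only if $A$ is rigid.*

**Proof.** Suppose first that $A'$ is compatible and is not a multiple of $A$. If $a_{kj}=0$, then $j$ and $*$ both lie in $T_{k0}$, so $a'_{kj}=0$. Hence for small $\epsilon$ the matrices $A\pm\epsilon A'$ are nonnegative, and their maxima are $\ell_{ki}\pm\epsilon\ell'_{ki}$. Thus (MR) is the average of two valid inequalities that are not multiples of it, and it is not a facet.

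Now suppose that $A$ is rigid. The sets $H_i$ are disjoint, since a common home of $i$ and $k$ would give $\ell_{ki}+\ell_{ik}=0$ and make the two rows equal.

A *base* is a solution that opens $q_i$ homes of each group $i$ and fills them with the demand of that group. Here and below, supply to a group is divided among its members in proportion to their demands. A full home $h\in H_i$ contributes

$$a_{ih}-\sum_kr_ka_{kh}=\sum_kr_k\ell_{ki}$$

to the lefthand side of (MR). So every base is tight.

For each plant $j$, some base leaves $j$ closed. Extend that base by opening $j$ and letting it supply $r_k$ to each group $k\ge1$. We call the result a *star at $j$*. It is also tight, and in it $j$ has idle capacity $r_0$.

Let $\sum_{u,j}\alpha_{uj}v_{uj}-\sum_j\beta_jy_j=\alpha_0$ be an equation satisfied by all tight solutions.

*Claim 1:* $\alpha_{uj}=0$ if $u$ is in no group, and $\alpha_{uj}$ has a common value $a'_{ij}$ for all $u\in I_i$.

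*Proof of Claim 1:* In a star at $j$, plant $j$ can ship a small amount to a customer outside the groups. This gives the first assertion.

Let $u,u'\in I_i$. In a base both have unmet demand, so an open home $h\in H_i$ can shift supply from $u$ to $u'$. Every home is open in some base, so $\alpha_{uh}=\alpha_{u'h}$ for all $h\in H_i$. In a star at $j$, plant $j$ can trade a small amount of $u$ for $u'$ with an open home. Hence $\alpha_{uj}=\alpha_{u'j}$.

*Claim 2:* The matrix $A'=(a'_{ij})$ is compatible with $A$.

*Proof of Claim 2:* Let $k\ne i$ and $j\in T_{ki}$. If $i=0$ and $j\in\mathcal N$, then $a_{kj}=0$. In a star at $j$, we can lower the supply from $j$ to group $k$ and remain tight. So $a'_{kj}=0=a'_{k*}$.

If $i\ge1$, fix $h\in H_i$ and suppose $j\ne h$. Choose a base that uses $h$ and avoids $j$, and extend it to a star at $j$. If $j=*$, keep the base and regard the unmet demand as supplied by $*$. Move $\epsilon$ units of group $i$ from $h$ to $j$, and $\epsilon$ units of group $k$ from $j$ to $h$. For $k=0$, the second move transfers idle capacity.

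The new solution is feasible. It is tight because $j$ and $h$ both lie in $T_{ki}$. Therefore $a'_{ij}-a'_{kj}=a'_{ih}-a'_{kh}$, which proves the claim.

By rigidity, $A'=\gamma A$ for some $\gamma$. Comparing a star at $j$ with its base gives $\beta_j=\gamma\sum_kr_ka_{kj}$. So the equation is $\gamma$ times the equality form of (MR). Since $A\neq0$ and $\mathcal P$ is full dimensional, (MR) is a facet. ∎

### 4.3 Two classes of rigid matrices

Let $\preceq$ be a partial order on $\{1,\dots,p\}$, and put $U_i=\{k:k\succeq i\}$. Give each plant $j$ an upward closed set $F_j$, possibly empty.

**Corollary 5** *Suppose that $r_0>0$ and that, for each $i$, $q_i\ge1$ and at least $q_i+1$ plants have $F_j=U_i$. Then*

$$\sum_{j\in\mathcal N}\sum_{i\in F_j}(V_{ij}-r_iy_j)\le\sum_{i=1}^pq_i\bigl(1-r(U_i)\bigr)\tag{5}$$

*is valid. It is a facet if and only if the comparability graph of the order is connected.*

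**Proof.** Let column $j$ of $A$ be the incidence vector of $F_j$. For $i\ge1$, we have $\ell_{ki}=0$ if $k\succeq i$ and $\ell_{ki}=1$ otherwise. So (5) is (MR). The rows are distinct, and the plants with $F_j=U_i$ are homes of $i$.

Compatibility on $T_{i0}$ and $T_{0i}$ says that row $i$ of $A'$ is a multiple $\gamma_i$ of row $i$ of $A$. For $k\succeq i$, compatibility on $T_{ki}$ then says that $\gamma_k=\gamma_i$. The other pairs impose nothing further. So $A$ is rigid exactly when the graph is connected. ∎

A one-element order gives the theorem of Leung and Magnanti, and a chain gives a mixing inequality. The next corollary shows that the coefficients need not be 0 or 1.

**Corollary 6** *For every nonnegative integer matrix $B$, some instance with equal demands has a facet (MR) whose matrix of shipment coefficients contains $B$ as a submatrix.*

**Proof.** We may assume that $B$ has $n\ge2$ columns and entries at most $t$, where $t\ge1$. Index the groups by the $p$ nonzero points of $\{0,\dots,t\}^n$, and let the origin be the index 0. Each group has $q(p+1)+1$ customers of demand $1/(p+1)$, where $q\geq 1$. Thus every $r_k$ equals $1/(p+1)$.

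The function $\delta(k,i)=\max\{0,\max_m(i_m-k_m)\}$ satisfies the triangle inequality. For each group $g$, take $q+1$ plants $j$ with

$$a_{kj}=\delta(0,g)-\delta(k,g)\ge0.$$

Then $a_{ij}-a_{kj}\le\delta(k,i)$, with equality when $g=i$. So $\ell=\delta$, the rows are distinct, and these plants are homes of $g$.

Let $A'$ be compatible. We use two facts.

* If $\ell_{ki}=0$, then $*\in T_{ki}$, so $\ell'_{ki}=0$.
* If $\ell_{kg}=\ell_{ki}+\ell_{ig}$ with $g\neq0$, then the homes of $g$ lie in $T_{ki}$, so $\ell'_{kg}=\ell'_{ki}+\ell'_{ig}$.

Suppose $\ell_{ki}=1$, and let $m$ be any coordinate with $i_m=k_m+1$. Put $\hat k=k_me_m$ and $\hat\imath=i_me_m$. The two facts give $\ell'_{ki}=\ell'_{k\hat\imath}=\ell'_{\hat k\hat\imath}$, a number $\gamma(m,k_m)$ depending only on $m$ and $k_m$. Pairs that increase in two coordinates show that $\gamma(m,s)=\gamma(m',s')$ whenever $m\ne m'$. Hence $\gamma$ is constant.

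If $\ell_{ki}\ge2$, the componentwise minimum $k'=\min(i,k+\mathbf 1)$ has $\ell_{kk'}=1$ and $\ell_{k'i}=\ell_{ki}-1$. By induction $\ell'=\gamma\ell$. For a home $j$ of $g$ we then have $a'_{kj}=\ell'_{0g}-\ell'_{kg}=\gamma a_{kj}$. So $A$ is rigid.

The plants built for $g=te_m$ have $a_{kj}=k_m$. Thus every nonzero row of $B$ appears in these $n$ columns. A large $q$ provides repeated rows, and additional customers outside the groups provide zero rows. ∎

### 4.4 Two groups with arbitrary residuals

Let $p=2$, and let $J_1,J_2,J_3$ be disjoint sets of plants. If $r_1+r_2<1$, the two-element chain gives

$$\sum_{j\in J_1}\bigl(V_{1j}+V_{2j}-(r_1+r_2)y_j\bigr)+\sum_{j\in J_2}(V_{2j}-r_2y_j)\le(1-r_1-r_2)q_1+(1-r_2)q_2.\tag{T1}$$

If $r_1+r_2>1$, put

$$r=r_1+r_2-1,\qquad E=r_1(1-r_1)+r(1-r_2),\qquad \omega=\frac{1-r_1}{E},$$

and consider

$$\begin{aligned}\sum_{j\in J_1}(V_{1j}+V_{2j}-r_1y_j)&+\sum_{j\in J_2}(V_{2j}-ry_j)+\omega\sum_{j\in J_3}(rV_{1j}+r_1V_{2j}-rr_1y_j)\\&\le(1-r_1)(q_1+1)+(1-r)q_2.\end{aligned}\tag{T2}$$

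For $J_3=\emptyset$ this is a mixing inequality. The new feature is the third sum, whose shipment coefficients depend on the residuals.

**Theorem 7** *If $r_1+r_2>1$, then (T2) is valid for $\mathcal P$. It is a facet whenever $|J_1|\ge q_1+1$ and $|J_2|\ge q_2+1$.*

**Proof.** Validity is part of Proposition 11 in Appendix A.

A base now fills $q_1$ plants of $J_1$ with group 1 and $q_2$ plants of $J_2$ with group 2. It can avoid any one plant of $J_1$ and any one plant of $J_2$. Each of the following additions, with loads written $(V_{1j},V_{2j})$, contributes $1-r_1$ and so makes a base tight:

1. a plant of $J_1$ with load $(t,1-t)$, where $1-r_2\le t\le r_1$;
2. the same with $t=r_1$, together with a plant of $J_2\cup J_3$ with load $(0,r)$;
3. a plant of $J_2$ with load $(0,r_2)$;
4. the same, together with a plant of $J_1\cup J_3$ with load $(r_1,0)$;
5. a plant of $J_3$ with load $(1-r_2,r_2)$.

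Let $\sum\alpha_{uj}v_{uj}-\sum\beta_jy_j=\alpha_0$ hold for all tight solutions.

In type 1 with $1-r_2<t<r_1$, every customer has unmet demand. Hence plants outside $J_1\cup J_2\cup J_3$ have zero coefficients, and each $j\in J_1$ has a single coefficient $\alpha_{1j}$ on all of $I_1\cup I_2$. The idle capacity in types 3 and 4 shows that $\alpha_{uj}=0$ when $u$ is in neither group, and also when $u\in I_1$ and $j\in J_2$.

Trading customers of $I_2$ between the two added plants in type 2 shows that each $j\in J_2\cup J_3$ has a single coefficient $\alpha_{2j}$ on $I_2$. In type 5, group 1 has unmet demand, so each $j\in J_3$ has a single coefficient $\alpha_{1j}$ on $I_1$.

Comparing types 1 and 2 gives $\beta_j=r\alpha_{2j}$ on $J_2\cup J_3$. Comparing types 3 and 4 gives $\beta_j=r_1\alpha_{1j}$ on $J_1\cup J_3$. Types 1 and 3 on a common base then show that the $\alpha_{1j}$ on $J_1$ and the $\alpha_{2j}$ on $J_2$ all equal one number $\gamma$. Finally, type 5 gives $\beta_jE/(rr_1)=\gamma(1-r_1)$ on $J_3$. So the equation is $\gamma$ times the equality form of (T2). ∎

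**Example.** In the original units, take capacity 3, two customers with demand 2, and three plants. Writing $s_{ij}$ for the shipments, we obtain the facet

$$(s_{11}+s_{21}-2y_1)+(s_{22}-y_2)+\tfrac13(s_{13}+2s_{23}-2y_3)\le1.$$

## 5 Complete Descriptions

### 5.1 Two customers

**Theorem 8** *Let $M=2$, and suppose that none of $d_1$, $d_2$, $d_1+d_2$ is an integer. For every $N$, the polytope $\mathcal P$ is described by (1)–(3), the inequalities (RC), and the inequalities (T1) if $r_1+r_2<1$ or (T2) if $r_1+r_2>1$. The latter are taken for both orders of the two customers and all disjoint sets of plants.*

The proof is in Appendix A. The other two-customer instances fall under Theorem 10(b), whose proof does not use Theorem 8.

**Corollary 9** *For any $M$ and $N$, a facet of $\mathcal P$ whose matrix of shipment coefficients has at most two distinct nonzero rows is a multiple of one of (1)–(3), (RC), (T1) or (T2).*

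**Proof.** Merge the customers that have equal nonzero rows, and discard the others. This maps $\mathcal P$ onto the polytope of an instance with at most two customers, for which the inequality is valid. By Theorems 8 and 10(b), it is implied by the listed inequalities written for the merged groups. These are valid for $\mathcal P$, and the merged forms of (1)–(3) follow from the original ones. A facet of a full dimensional polytope must therefore be a multiple of one of the listed inequalities. ∎

### 5.2 When do the residual capacity inequalities suffice?

**Theorem 10** *The constraints (1)–(3) and the inequalities (RC) describe $\mathcal P$ in each of the following cases:*

*(a) every demand is a multiple of $1/2$;*

*(b) at most two of the numbers $d_1,\dots,d_M,d(\mathcal M)$ are not integers;*

*(c) $M=2$, the fractional parts of $d_1$ and $d_2$ total less than 1, and $\min(d_1,d_2)<1$.*

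*If $N\ge\lceil d(\mathcal M)\rceil+2$, they describe $\mathcal P$ in no other case.*

**Proof.** For (a) and (b), let $(v,y)$ be the completion of a point satisfying (1)–(3) and (RC). We write it as a convex combination of balanced solutions.

*Claim 1:* Condition (a) is sufficient.

*Proof of Claim 1:* We use Edmonds' perfect $b$-matching theorem (Edmonds [1965]; Schrijver [2003], Chapter 31). For a graph with nonnegative integers $b_u$ on its nodes, the convex hull of the nonnegative integer edge vectors of degree $b_u$ at each node $u$ is given by $w\ge0$, the degree equations, and $w(\delta(U))\ge1$ for every node set $U$ with $b(U)$ odd. Here $\delta(U)$ is the set of edges leaving $U$.

Take a node with $b_i=2d_i$ for each customer, and two nodes $j',j''$ with $b=1$ for each plant. Put $w_{ij'}=w_{ij''}=v_{ij}$ and $w_{j'j''}=1-y_j$. The degree equations hold.

Let $b(U)$ be odd. If $U$ separates some $j'$ from $j''$, then $w(\delta(U))\ge1-y_j+\sum_iv_{ij}=1$. Otherwise $U$ consists of a set $I$ of customers and both nodes of each plant in a set $J$, and $d(I)$ has fractional part $1/2$. Then $w(\delta(U))$ is the lefthand side of (4), which is at least 1.

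So $w$ is a convex combination of perfect $b$-matchings. Each of them gives a balanced solution through $v_{ij}=(w_{ij'}+w_{ij''})/2$ and $y_j=1-w_{j'j''}$.

*Claim 2:* Condition (b) is sufficient.

*Proof of Claim 2:* Unless all demands are integers, a case covered by (a), the completion has exactly two customers $g,h$ with fractional demand. Let their fractional parts be $r$ and $1-r$.

Form a network with arcs $i\to j$ of capacity $v_{ij}/r$ and arcs $j\to i$ of capacity $v_{ij}/(1-r)$. By (4), every cut separating $g$ from $h$ has capacity at least 1. So there is a unit flow from $g$ to $h$. Let $\gamma_{ij}$ be its net value from $i$ to $j$, and put

$$v'=v+(1-r)\gamma,\qquad v''=v-r\gamma.$$

Both matrices are nonnegative, have integer row sums, and have column sums $y$. Also $v=rv'+(1-r)v''$.

Regard $(v',y,v'')$ as a single flow. It leaves one copy of the customers along $v'$, crosses an arc of capacity 1 for each plant, and enters a second copy of the customers along $v''$. All supplies, demands and capacities are integers, so it is a convex combination of integer flows. Each of these gives a balanced solution $rv'+(1-r)v''$.

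*Claim 3:* Condition (c) is sufficient.

*Proof of Claim 3:* If (b) fails, Theorem 8 applies, and it is enough to derive (T1). If $q_1=0$, then (T1) is the sum of (RC) for $(\{1\},J_1)$ and for $(\{2\},J_1\cup J_2)$. If $q_2=0$, it is the sum of (RC) for $(\{1,2\},J_1)$ and for $(\{2\},J_2)$.

*Claim 4:* If $N\ge\lceil d(\mathcal M)\rceil+2$ and (a)–(c) all fail, the description is incomplete.

*Proof of Claim 4:* Since (b) fails, at least two demands are fractional. If every two fractional demands had an integer sum, then either there would be exactly two, giving (b), or all their fractional parts would be $1/2$, giving (a). So we may assume that $d_i=q_i+r_i$ is fractional for $i=1,2$, with $r_1+r_2\ne1$. If $M\ge3$, write $d_3=q_3+r_3$ with $q_3$ an integer and $0<r_3\le1$.

In three situations, Section 4 supplies a facet using at most $\lceil d(\mathcal M)\rceil+1$ plants:

* If $r_1+r_2>1$, use Theorem 7 with groups $\{1\}$ and $\{2\}$.
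* If $r_1+r_2<1$ and $M=2$, then $q_1,q_2\ge1$ because (c) fails, and (T1) is a facet by Corollary 5.
* If $r_1+r_2<1$ and $r_3<1<r_1+r_2+r_3$, use Theorem 7 with groups $\{1,2\}$ and $\{3\}$.

In each situation the support of the facet in $v$ is not of the form $I\times J$. So the facet is none of (1)–(3) or (RC).

There remains the case $r_1+r_2<1$, with either $r_1+r_2+r_3\le1$ or $r_3=1$. For $i=1,2,3$, open $q_i$ plants and fill them with the demand of customer $i$. Give three or four further plants $y_j=1/2$, as in the table. This uses at most $\lceil d(\mathcal M)\rceil+2$ plants.

Each row of the table defines shipments in which each half-open plant sends $1/2$ to the customer shown. Let $v$ be the weighted average of the rows.

$$\begin{array}{c|ccc}
r_1+r_2+r_3\le1 & \mathsf A&\mathsf B&\mathsf C\\ \hline
r_1&-&1&1\\ r_2&2&-&2\\ r_3&3&3&-\\ 1-r_1-r_2-r_3&-&-&-
\end{array}
\qquad\qquad
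\begin{array}{c|cccc}
r_3=1 & \mathsf A&\mathsf B&\mathsf C&\mathsf D\\ \hline
r_1&1&3&1&3\\ r_2&3&2&2&3\\ 1-r_1-r_2&-&-&3&3
\end{array}$$

The point $(v,y)$ satisfies (1)–(3). To check (RC), let $d(I)=q+r$. The totals shipped to $I$ in the different rows are integers, differ by at most 1, and average at most $q+r$. So rows of total weight at least $1-r$ ship at most $q$ to $I$. Every row ships at most $y(J)$ from $J$. Hence $v(I,J)\le(1-r)q+r\,y(J)$.

Suppose $(v,y)$ were a convex combination of feasible solutions. Each of them would be tight in every constraint (1)–(3) that is tight at $(v,y)$. In particular, the lettered plants would supply exactly $r_1,r_2,r_3$, using only the pairings in the table.

In the left table this requires at least two of $\mathsf A,\mathsf B,\mathsf C$ to be open, whereas the average number is $3/2$.

In the right table at least two of the four plants must be open, and the average is two, so exactly two are open. Some solution opens $\mathsf D$. This plant is then full and meets the remaining demand of customer 3. Plant $\mathsf C$ must be full if it is open, so it is closed. Then both $\mathsf A$ and $\mathsf B$ must be open, which makes three. Thus $(v,y)\notin\mathcal P$ in both cases. ∎

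In the original units, (a) says in particular that the residual capacity inequalities complete the description for $K=2$ and arbitrary integer demands. The descriptions in Theorems 8 and 10(a)–(c) also apply when all demand must be met, since that polytope is a face of $\mathcal P$.

## 6 Conclusion

The residual capacity facets are the one-group members of a much larger family. Inequalities on at most two groups describe the polytope for two customers. With at least two spare plants, one group at a time suffices exactly in the three cases of Theorem 10.

Our results do not cover three or more groups whose residuals total more than the capacity, and a complete description for three customers remains open. We have also not tested the inequalities as cutting planes. For fixed groups, the best sets $J_1,J_2,J_3$ can be chosen one plant at a time, so the main computational question is how to choose the groups.

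## Appendix A

This appendix proves Theorem 8 and the validity of (T1) and (T2). We first express the inequalities through five concave functions. We then show that these suffice when plants may be opened repeatedly, and finally remove the repetitions.

The completion has customers $0,1,2$. We read indices modulo 3 and write $\{a,b,c\}=\{0,1,2\}$. Let $f=(f_0,f_1,f_2)$ be the fractional parts of the demands. There are two cases.

* **Case I:** $r_1+r_2<1$. Put $\lambda_a=f_a$ and $h_a=\lambda_a$.
* **Case II:** $r_1+r_2>1$. Put $\lambda_a=1-f_a$ and $h_a=\lambda_{a+1}$.

In both cases $\sum_a\lambda_a=1$ and Lemma 2 applies. Put $E=\lambda_0\lambda_1+\lambda_1\lambda_2+\lambda_2\lambda_0$. In Case II this agrees with Section 4.4, since $\lambda=(r,1-r_1,1-r_2)$.

The *load* of plant $j$ is $z_j=(v_{0j},v_{1j},v_{2j})$. Let $\Delta$ be the triangle with corners $e_0,e_1,e_2$, and put

$$P_{ba}=f_be_b+(1-f_b)e_a.$$

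A *plan* is one of the three pairs $\{P_{ba},P_{ca}\}$ or, in Case I, the singleton $\{f\}$.

In the tree of a basic solution, either one plant joins all three customers, or two plants join some $a$ to $b$ and to $c$. Every other open plant has a unit vector as its load. Reading the demands modulo 1 shows that the loads of the joining plants form a plan.

Define

$$\sigma_a(z)=\min\Bigl\{\frac{z_a}{f_a},\frac{z_b+z_c}{1-f_a}\Bigr\},\qquad L_a(z)=h_az_{a+1}+(h_a+h_{a+1})z_{a+2}.$$

Let $W_a=h_ae_a+(1-h_a)e_{a+1}$. This point is $P_{a,a+1}$ in Case I and $P_{a+1,a}$ in Case II. Let $L_*$ be the linear function with $L_*(W_a)=L_a(W_a)$ for all $a$. Put

$$\chi=\frac{\min\{L_0,L_1,L_2\}}{E}\ \text{ in Case I},\qquad \chi=\frac{\min\{L_0,L_1,L_2,L_*\}}{E}\ \text{ in Case II}.$$

Let $\chi'$ be the function obtained by interchanging the roles of customers 1 and 2. We need three properties of $\sigma_0,\sigma_1,\sigma_2,\chi,\chi'$.

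**(i) Cells.** *The triangle $\Delta$ divides into convex cells on which $\sigma_0,\sigma_1,\sigma_2$ and $\chi$ are all linear, and whose vertices are corners of $\Delta$ or members of plans. The same holds with $\chi'$ in place of $\chi$.*

On $\Delta$ we have $L_{a+1}-L_a=z_a-h_a$. So in Case I the three lines $z_a=f_a$ give the required cells.

In Case II, $L_a-L_*$ vanishes at $W_{a-1}$ and $W_a$ and is positive at $W_{a+1}$. Within $\Delta$ it is therefore nonpositive exactly on the corner triangle $e_aW_{a-1}W_a$. Hence $E\chi=L_a$ on that triangle, and $E\chi=L_*$ on $W_0W_1W_2$. The line $z_a=f_a$ joins $W_{a-1}$ to the point $P_{a,a+1}$, which lies between $e_a$ and $W_a$. It only cuts the corner triangle in two.

**(ii) Sides.** Let $t_{ab}$ be the function on the boundary of $\Delta$ that equals $\sigma_a$ on the side $[e_a,e_b]$ and is zero elsewhere. It is a tent with peak 1 at $P_{ab}$. Its value at $P_{ba}$ is

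$$\kappa_{ab}=\frac{\lambda_b}{1-\lambda_a}\in(0,1),\qquad\text{and}\quad\kappa_{ab}+\kappa_{ac}=1.$$

On the boundary, $\sigma_a=t_{ab}+t_{ac}$. On the side $[e_a,e_{a+1}]$ we have $E\chi=\min\{h_az_{a+1},(1-h_a)z_a\}$, a tent with peak at $W_a$. So on the boundary one of $\chi,\chi'$ is a positive combination of $t_{01},t_{12},t_{20}$, and the other is a positive combination of $t_{10},t_{21},t_{02}$.

**(iii) Plans.** *Each of the five functions vanishes at the corners and sums to 1 over each plan.*

For $\sigma_a$ and a two-point plan, this follows from (ii). The sum of $E\chi$ over $\{P_{ba},P_{ca}\}$ is $\lambda_{a-1}(1-\lambda_{a-1})+\lambda_a\lambda_{a+1}$ in Case I, and $\lambda_{a+1}(1-\lambda_{a+1})+\lambda_{a-1}\lambda_a$ in Case II. Both equal $E$. In Case I we also have $\sigma_a(f)=1$ and $L_a(f)=E$.

**Proposition 11** *In its respective case, each inequality (T1) or (T2) is valid. If a point satisfies the system in Theorem 8, then its completion satisfies*

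$$\sum_j\varphi(z_j)\ge1\qquad\text{for }\varphi=\sigma_0,\sigma_1,\sigma_2,\chi,\chi'.\tag{6}$$

**Proof.** For validity, merge the two groups and discard the other customers as before. By (iii), basic solutions satisfy (6). By concavity, all balanced solutions do. Hence they satisfy

$$\sum_jL_{(j)}(z_j)\ge E,\tag{7}$$

where $L_{(j)}$ is $L_1$ on $J_1$, $L_2$ on $J_2$, $L_*$ on $J_3$ (in Case II), and $L_0$ on all other plants.

Since $\sum_jz_j=d$, inequality (7) is equivalent to $\sum_j(L_0-L_{(j)})(z_j)\le L_0(d)-E$. For a load $z$ with total $y$,

$$L_0-L_1=z_1+z_2-(1-h_0)y,\qquad L_0-L_2=z_2-h_2y.$$

In Case II we also have $L_0-L_*=\omega(rz_1+r_1z_2-rr_1y)$, because both sides take the values $0,\ 1-r_1,\ 0$ at $W_0,W_1,W_2$. Finally,

$$L_0(d)-E=h_0q_1+(1-h_2)q_2+L_0(f)-E,$$

and $L_0(f)-E$ is $0$ in Case I and $1-r_1$ in Case II. So (7) is exactly (T1) or (T2).

Now take a point satisfying the system. Lemma 1 gives (6) for each $\sigma_a$. The loads of the artificial plants are multiples of points near $e_0$, where $E\chi=L_0$. Choosing the smallest $L$ for each original plant in (7) therefore gives (6) for $\chi$. The argument for $\chi'$ is symmetric. ∎

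**Proposition 12** *Let $\pi$ be concave on $\Delta$ and zero at the corners, with sum at least 1 over each plan. Then $\pi$ is at least some convex combination of $\sigma_0,\sigma_1,\sigma_2,\chi,\chi'$ on all of $\Delta$.*

**Proof.** Consider the functions $g=\sum\alpha_{ab}t_{ab}$ with $\alpha\ge0$, with $g\le\pi$ on the boundary, and with

$$G_a:=g(P_{ba})+g(P_{ca})=\alpha_{ba}+\alpha_{ca}+\kappa_{ab}\alpha_{ab}+\kappa_{ac}\alpha_{ac}\ge1\qquad(a=0,1,2).$$

Interpolating $\pi$ linearly between the nine points $e_a,P_{ba}$ gives one such function, and the admissible $\alpha$ form a compact set. Choose $g$ to minimize $G_0+G_1+G_2$.

Suppose $G_a>1$. If $\alpha_{ba}>0$, replace $\epsilon t_{ba}$ by $\epsilon\kappa_{ba}t_{ab}$. This lowers $g(P_{ba})$ and leaves $g(P_{ab})$ unchanged, contradicting minimality. So $\alpha_{ba}=0$, and likewise $\alpha_{ca}=0$. Then one of $\alpha_{ab},\alpha_{ac}$ exceeds 1, say $\alpha_{ab}$. This gives $G_b>1$ as well, so $\alpha_{ab}$ can be decreased, again a contradiction. Hence every $G_a$ equals 1.

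Put $\theta_a=\min(\alpha_{ab},\alpha_{ac})$, and subtract $\sum_a\theta_a\sigma_a$ from $g$. The remainder has coefficients $\alpha'\ge0$, with at most one positive coefficient for each first index. Its three sums $G'_a$ all equal $\theta=1-\sum_a\theta_a$, so $\theta\ge0$. If $\theta=0$, the remainder is zero.

Suppose $\theta>0$. Then every $c$ is the second index of a positive coefficient, since otherwise, for some $a$,

$$\theta=G'_c=\kappa_{ca}\alpha'_{ca}<\alpha'_{ca}\le G'_a=\theta.$$

So the positive coefficients form one of the two cyclic triples in (ii). The equations $G'_a=\theta$ determine them uniquely, because the determinant is, up to sign, 1 plus a product of three $\kappa$'s. By (iii), the remainder is $\theta\chi$ or $\theta\chi'$; say the former.

Thus $\rho=\sum_a\theta_a\sigma_a+\theta\chi$ equals $g$ on the boundary, and in Case I we have $\rho(f)=1\le\pi(f)$. So $\rho\le\pi$ at every vertex of the cells in (i). On each cell $\rho$ is linear and $\pi$ is concave, so $\rho\le\pi$ everywhere. ∎

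Define a *multiple solution* as a balanced solution in which each $y_j$ may be any nonnegative integer. We regard plant $j$ as $y_j$ *copies* of capacity 1, and call the solution basic if it comes from a basic solution on the copies. Every multiple solution is a convex combination of basic ones with the same $y$.

**Proposition 13** *The sum of two basic multiple solutions is also the sum of two multiple solutions whose vectors $y$ differ by at most 1 in every coordinate.*

**Proof.** Let $C$ and $C'$ be the two sets of copies. For each of the three demand vectors $d^k$, Lemma 2 gives an assignment of $C$ to the customers and an assignment of $C'$ to the customers.

In each of the two trees, at least two of the three pairs of customers share a copy. So some pair $k,l$ shares a copy in both trees. In each tree, the assignments for $d^k$ and $d^l$ differ only along the path from $k$ to $l$, that is, only at the shared copy. The direction of the change is fixed by $d^k-d^l$.

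Consequently one bijection $\phi:C\to C'$ preserves the assigned customer for both $d^k$ and $d^l$. Let $\psi$ be a bijection that does the same for the third demand vector.

Pair up the copies of each plant in $C\cup C'$, leaving at most one unpaired. Let $\tau$ be this matching and $X$ the set of unpaired copies. The graph $\tau\cup\phi$ consists of even cycles and of paths of odd length with both ends in $X$. Its paths define a perfect matching of $X$. The paths of $\tau\cup\psi$ define another. The union of two matchings is bipartite, so we can colour $X$ red and blue so that every one of these paths has ends of different colours.

Extend this colouring to a proper colouring of $\tau\cup\phi$, to be used for $d^k$ and $d^l$. Separately, extend it to a proper colouring of $\tau\cup\psi$, to be used for the third demand vector.

For each demand vector, the red copies with their assigned customers meet that demand exactly, and so do the blue copies. The number of red copies of a plant is the same in both colourings: one for each pair, and one more if its unpaired copy is red. The same holds for blue. Averaging the three red assignments with weights $\lambda$ therefore gives a multiple solution, and so does averaging the three blue ones. These two solutions have the required properties. ∎

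**Proof of Theorem 8.** The inequalities are valid by Propositions 3 and 11. Take a point satisfying them, and let $z$ be its completion, which satisfies (6).

Add three plants with loads $e_0,e_1,e_2$, and raise each demand by 1. This preserves (6). In any representation of the enlarged point by balanced solutions, the added plants must keep these loads and can be removed. So we may assume that every $d_a$ exceeds 1. Then $d$ minus the sum of any plan is a nonnegative integer vector.

*Claim 1:* The point $z$ is a convex combination of multiple solutions.

*Proof of Claim 1:* Let each plant have a linear cost function $c_j$ of its load. It is enough to find a multiple solution that costs no more than $z$.

Subtracting one linear function from all the $c_j$ changes every total cost by the same constant. So we may assume that the concave function $\pi=\min_jc_j$ vanishes at the corners. Then $\pi\ge0$ on $\Delta$. Let $\Lambda$ be the least sum of $\pi$ over a plan.

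Assign the loads of that plan, and unit loads covering the remaining demand, each to a copy of its cheapest plant. This multiple solution costs $\Lambda$. The point $z$ costs at least $\sum_j\pi(z_j)\ge0$. If $\Lambda>0$, then Proposition 12 applied to $\pi/\Lambda$, together with homogeneity and (6), shows that this sum is at least $\Lambda$.

*Claim 2:* The multiple solutions can be chosen with $y\le1$.

*Proof of Claim 2:* There are finitely many basic multiple solutions. Among the representations of $z$ by these, choose one that minimizes the weighted mean of $\sum_jy_j^2$.

Suppose a solution in it has $y_j\ge2$. The mean of $y_j$ is at most 1, so another solution has $y_j=0$. Replace equal small weights of these two by the two solutions from Proposition 13, each written in terms of basic solutions. For two integers with a fixed sum, the sum of squares is least exactly when they differ by at most 1. So the mean of $\sum_jy_j^2$ strictly decreases, a contradiction.

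Hence the completion is a convex combination of balanced solutions, and the original point lies in $\mathcal P$. ∎
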